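# Gaussian-Smoothed Policy Gradient Can Have Spurious Local Optima

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a tabular softmax policy, the expected return of a finite Markov decision process has no spurious stationary points. We ask whether this survives Gaussian noise on the parameters, drawn once per episode as in evolution strategies. For every noise level $\sigma>0$, we construct a two-action problem, with discount factor $\gamma$ close to one, whose smoothed return has a strict local maximum that is far from optimal. In contrast, if $\sigma\le(1-\gamma)^{1/4}/6$, the smoothed return has no spurious stationary point, whatever the numbers of states and actions. For stationary points, this bound is optimal up to a constant factor as $\gamma\to1$.

## 1 Introduction

Xie, Bai and Thomas showed that the tabular softmax objective of a finite *Markov decision process* (MDP) has no spurious stationary points.[^1] Global convergence guarantees are now known as well [Mei et al., 2020; Agarwal et al., 2021; Bhandari and Russo, 2024]. Parameter-exploring policy gradients [Sehnke et al., 2010] and *evolution strategies* [Salimans et al., 2017] instead ascend a Gaussian average of the objective. Such averaging is usually expected to remove local optima, although it can create them for general functions of several variables [Lifshitz and Pizer, 1990]. The closest result for MDPs that we know is that of Montenegro et al. [2024]. They prove convergence under a gradient domination assumption with an additive slack, which leaves open whether local optima occur.

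We show that they occur in tabular MDPs at every noise level, for a sufficiently long horizon (Theorem 1). We also show that, as $\gamma\to1$, the least noise level that can create a spurious stationary point has order $(1-\gamma)^{1/4}$ (Theorems 2 and 3). We do not determine whether local maxima already appear at that level. Our constructions borrow two ideas from random walks in random environments: a stronger bias can deepen traps [Barma and Dhar, 1983], and small perturbations of log-odds accumulate along a path [Sinai, 1982].

[^1]: Their argument needs the improving state to be visited with positive probability. For softmax policies this holds once unreachable states are deleted, as we do throughout.

## 2 Main Results

Consider a finite MDP with initial distribution $d^0$, in which transitions may end the episode. We view discounting as a further termination probability $1-\gamma$ after each step. Let $\rho_\theta(s,a)$ be the expected number of times that the policy $\pi_\theta(a|s)\propto e^{\theta_{s,a}}$ takes action $a$ in state $s$. Define

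$$J(\theta)=\langle r,\rho_\theta\rangle,\qquad J_\sigma(\theta)=\mathbf E\,J(\theta+\xi),\qquad \xi\sim N(0,\sigma^2I).$$

Both functions have the optimal return $J^*$ as their supremum. A stationary point is *spurious* if its value is below $J^*$.

With two actions, we use the log-odds at each state as coordinates, so the noise has variance $2\sigma^2$. A local maximum is *nondegenerate* if the Hessian in these coordinates is negative definite. We write $\phi(x)=1/(1+e^{-x})$ and $x^+=\max(x,0)$. The constant $C$ may change from line to line.

We use two standard facts about Gaussian averages.

**Persistence.** If functions converge pointwise under a common bound $e^{C(1+|z|)}$, their Gaussian averages converge locally in $C^2$. A nondegenerate local maximum therefore survives such perturbations.

**Laplace's method.** Let $X\sim N(v\mu_v,v\Sigma)$, where $v\to\infty$ and $\mu_v\to\mu$, and put $\Lambda(z)=\frac12(z-\mu)^\intercal\Sigma^{-1}(z-\mu)$. Suppose that $g>0$ and that:

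- $\log g(vz)\le vG(z)+C$ for a Lipschitz function $G$;
- $G-\Lambda$ has a unique maximizer $z^\circ$;
- $\log g(vz)\ge v(G(z^\circ)-C|z-z^\circ|)-C$ near $z^\circ$.

Then $v^{-1}\log\mathbf E g(X)\to(G-\Lambda)(z^\circ)$, and under the law tilted by $g$, the vector $X/v$ concentrates at $z^\circ$ with Gaussian tails. Shifting the Gaussian density gives, locally uniformly in $\delta$,

$$\frac{\mathbf E g(X+\delta)}{\mathbf E g(X)}\to\exp\langle\Sigma^{-1}(z^\circ-\mu),\delta\rangle.\tag{1}$$

We first allow the noise to be large and to differ between states.

**Lemma 1.** *There are variances $v_s>0$ and an undiscounted two-action MDP, with rewards in $[-1,1]$ and return $f(z)$ at log-odds $z$, such that*

$$F(z)=\mathbf E f\big(z+N(0,\operatorname{diag}(v_s))\big)$$

*has a nondegenerate local maximum $z^*$. The expected episode length, $f$, and the first two derivatives of $f$ are bounded by $e^{C(1+|z|)}$. Some deterministic policy follows a cycle of positive total reward forever, from every state.*

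*Proof.* Fix

$$\alpha=10^{-3},\qquad \beta=10^{-1},\qquad M=\beta^2/\alpha^2=10^4,\qquad n=3+M/\beta.$$

The MDP is a ring of $n$ sites. Site $j$ consists of two *forks* followed by a *gate*, and is entered at its first fork.

- At a fork, the agent either advances within the site, or goes *back* to site $j-1$ with reward $-1$. The log-odds of going back at the two forks are $x_j$ and $x_j'$.
- At the gate, the agent either *quits*, ending the episode, or *passes* to site $j+1$ with reward $1-c$. The log-odds of passing is $y_j$.

All other rewards are zero, the initial site is uniform, and the small constant $c>0$ is chosen below. Always advancing and passing gives the required cycle. Set

$$W_j=(1+e^{x_j})(1+e^{x_j'})-1,\qquad N_j=(1+W_j)(1+e^{y_j}),\qquad N_*=\min_jN_j.$$

A visit to site $j$ ends the episode with probability $1/N_j$. This bounds the episode length, and differentiating the Bellman equation gives the other growth bounds.

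We give the gates mean $-\alpha v$ and variance $v$, and the forks mean $-\beta_vv$ and variance $Mv$, where $v\to\infty$ and $\beta_v\to\beta$. Thus

$$\Lambda=\sum_j\left[\frac{(y_j+\alpha)^2}{2}+\frac{(x_j+\beta)^2+(x_j'+\beta)^2}{2M}\right].$$

The agent gains by moving forward, but on rare draws of the noise it is trapped between two sites and pays $c$ many times. We estimate the two effects and balance them.

*Step 1: flows.* For any distribution of the initial site, let $q_j,P_j,B_j$ be the expected numbers of quits, passes and back moves at site $j$. Then $\sum_jq_j=1$, and

$$P_j=e^{y_j}q_j\le N_j,\qquad W_jP_j\le B_j=W_j(1+e^{y_j})q_j\le N_j.$$

By flow conservation, any two of the currents $I_j=P_j-B_{j+1}$ differ by at most one. Since $I_k\le N_k$ and $I_{k-1}\ge-N_k$ for every $k$, we have $|I_j|\le2N_*$. Consequently,

$$P_j\le e^{y_j},\qquad W_jP_j\le e^{y_{j-1}}+2N_*,\qquad P_j\le3N_{j+1}.\tag{2}$$

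The return is $f=D-c\sum_jP_j$, where $D=\sum_jI_j$ is the expected displacement.

*Step 2: displacement.* The expected displacement from any site is at most $2nN_*$ in absolute value. Two successive moves between sites use two different coordinates of $z=(x,x',y)$. Separating the first move from the rest therefore gives

$$\Big|nD-\sum_j\big[\phi(y_j)-\phi(x_j)-\phi(x_j')\big]\Big|\le CN_*\sum_{i\ne i'}\phi(z_i)\phi(z_{i'}).\tag{3}$$

Let $p=\mathbf E\phi(y_j)$. For a constant $\kappa>0$ specified below, choose $\beta_v$ so that $\mathbf E\phi(x_j)=\kappa p$. Apply Laplace's method to $\phi$, with $G(z)=\min(z,0)$ and $z^\circ=0$. It shows that $p\to0$ and, because $\alpha^2=\beta^2/M$, that $\beta_v\to\beta$.

In each term on the right of (3), bound $N_*$ by $\prod_kN_k^{1/(n-2)}$, taken over $n-2$ sites that contain neither $i$ nor $i'$. This product is independent of $z_i,z_{i'}$. Its mean is bounded, because $(1+e^x)^b\le1+e^{bx}$ for $b=1/(n-2)$, and $b\le\beta/M\le\alpha$. The right side of (3) thus has mean $O(p^2)$, also after any bounded shift of $z$.

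*Step 3: traps.* By (2), the upper bound in Laplace's method holds for $g=P_j$ with

$$G=\min\big\{y_j,\ \ y_{j-1}^++\iota-\max(x_j,x_j'),\ \ x_{j+1}^++(x_{j+1}')^++y_{j+1}^+\big\},$$

where $\iota=\min_k\big(x_k^++(x_k')^++y_k^+\big)$. The strictly concave function

$$\Psi(t)=t-\frac{(t+\alpha)^2}{2}-\frac{(t-\beta)^2+(t/2+\beta)^2}{M}$$

is maximized at $K=(1-\alpha+\beta/M)/(1+5/(2M))\in(0.998,0.999)$. Define $z^\circ$ by

$$y_j=K,\qquad x_j=x_j'=-K,\qquad x_{j+1}=x_{j+1}'=K/2,$$

with all other gates at $-\alpha$ and all other forks at $-\beta$. Then $G(z^\circ)=K$ and $(G-\Lambda)(z^\circ)=\Psi(K)>0.498$.

To see that $z^\circ$ is the unique maximizer, suppose that $(G-\Lambda)(z)\ge\Psi(K)$, and put $t=G(z)$. Then $y_j\ge t>0$, so $t-t^2/2>0.498$ and $|t-1|<0.07$. Let $t_1=y_{j-1}^++\iota$ and $t_2=y_{j+1}^+$. Four disjoint groups of coordinates contribute to $\Lambda(z)$ as follows.

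- The gate $y_j$ contributes at least $(t+\alpha)^2/2$.
- The gates $y_{j\pm1}$ and the $n-3$ sites other than $j-1,j,j+1$ contribute at least $\alpha(t_1+t_2)$. Indeed, each of these sites contributes at least $\beta\iota/M$.
- Since $x_j,x_j'\le t_1-t$, these forks contribute at least $((t-\beta)^2-2t_1)/M$.
- Since $x_{j+1}^++(x_{j+1}')^+\ge t-t_2$, these forks contribute at least $((t/2+\beta)^2-2t_2)/M$. This is trivial if $t_2\ge1/4$. Otherwise $t-t_2>\sqrt2\beta$, and the unique cheapest choice makes both equal to $(t-t_2)/2$.

Hence $(G-\Lambda)(z)\le\Psi(t)-(\alpha-2/M)(t_1+t_2)$. This forces $t=K$, $t_1=t_2=0$ and equality throughout, so $z=z^\circ$.

The probability of moving from site $j$ to site $j+1$ and straight back is

$$\ell=\big[(1+W_j)(1+e^{-y_j})(1+1/W_{j+1})\big]^{-1}.$$

Thus $P_j\ge\ell/(n(1-\ell))$, which gives the required lower bound near $z^\circ$. So (1) applies to $P_j$, and $\mathbf EP_j\to\infty$.

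*Step 4: balance.* Set

$$\kappa'=\frac{\alpha}{K+\alpha},\qquad \kappa=\frac{\kappa'(K/2-2\beta)}{\beta},\qquad c=\frac{\kappa'p}{n\,\mathbf EP_j}.$$

By symmetry $c$ does not depend on $j$, and $c\to0$. Shift the means of $x_j,x_j',y_j$ by $Ma_j,Ma_j',b_j$. By (1) and (3), $nF/p$ converges locally uniformly to

$$L(a,b)=\sum_j\big[e^{\alpha b_j}-\kappa e^{\beta a_j}-\kappa e^{\beta a_j'}-\kappa'e^{w_j}\big],$$

where

$$w_j=(K+\alpha)b_j+(K/2+\beta)(a_{j+1}+a_{j+1}')-(K-\beta)(a_j+a_j').$$

The derivatives converge too, by Vitali's theorem. Indeed, $F$ is entire, and at imaginary shift $\delta$ its modulus is at most $e^{|\delta|^2/(2v)}\mathbf E|f|$, which is locally $O(p)$.

Our choices give $\nabla L(0)=0$. Writing $|a|^2=\sum_j(a_j^2+a_j'^2)$, the Hessian form of $L/\kappa'$ at zero is

$$\alpha(K+\alpha)|b|^2-\beta(K/2-2\beta)|a|^2-|w|^2.$$

The definition of $w$ gives $(K+\alpha)^2|b|^2\le2|w|^2+9|a|^2$. The form is therefore at most

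$$0.0011\,(2|w|^2+9|a|^2)-0.029|a|^2-|w|^2,$$

which is negative unless $a=b=0$. Any sufficiently large $v$ proves the lemma. $\square$

We now simulate each state of this MDP by many states with the prescribed noise level.

**Theorem 1.** *For every $\sigma>0$ and $\varepsilon\in(0,1)$, there is a finite two-action MDP with rewards in $[-1,1]$, $\gamma<1$, $J^*>0$ and fully supported $d^0$, such that $J_\sigma$ has a nondegenerate local maximum $\theta$ with*

$$\max\{|J_\sigma(\theta)|,|J(\theta)|\}\le\varepsilon J^*.$$

*Proof.* In the MDP of Lemma 1, label the actions of the cycling policy $0$ and the others $1$. Let $z_s$ be the log-odds of action $1$.

Replace each state $s$ by a chain of $m$ states, entered at the first. In each of them the agent either continues along the chain or restarts it. Continuing from the last state executes action $1$ of $s$, with its reward and transition. At the first state, with probability $\omega_s$, the agent's choice is overridden and action $0$ of $s$ is executed. All other rewards are zero. For now, take $\gamma=1$.

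Write the noisy odds of restarting as $\lambda_{s,i}\zeta_{s,i}$, where the $\lambda_{s,i}>0$ are the parameters and the $\zeta_{s,i}$ are independent copies of $\zeta=e^{N(0,2\sigma^2)}$. The chain executes action $1$ with log-odds

$$Z_s=\log\frac{1-\omega_s}{\omega_s}-\sum_{i=1}^m\log(1+\lambda_{s,i}\zeta_{s,i}).$$

Hence $J_\sigma=\mathbf Ef(Z)$, which is invariant under permuting the parameters within each chain.

First restrict to the symmetric parameters

$$\lambda_{s,i}=\sqrt{\frac{v_s}{m\operatorname{Var}\zeta}}-\frac{t_s}{m\mathbf E\zeta},\qquad |t|\le1,$$

and choose $\omega_s$ so that $\mathbf EZ_s=z_s^*$ at $t=0$. For each real $b$, as $\lambda\to0$,

$$\log\mathbf E(1+\lambda\zeta)^{-b}=-b\,\mathbf E\log(1+\lambda\zeta)+\tfrac12b^2\lambda^2\operatorname{Var}\zeta+O(\lambda^3).$$

As $m\to\infty$, the moment generating function of $Z_s$ therefore converges to that of $N(z_s^*+t_s,v_s)$. Also, $\partial Z_s/\partial t_s\to1$ and $\partial^2Z_s/\partial t_s^2\to0$ in every $L^q$ with $q<\infty$. These limits are uniform in $t$.

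By the growth bounds of Lemma 1, the restricted objective converges to $F(z^*+t)$ in $C^2$. For large $m$, it has a nondegenerate local maximum at some $t^{(m)}\to0$. By permutation invariance, this is a stationary point of the full objective.

The full Hessian splits into its restriction to symmetric directions and, for each chain, a multiple of the identity on zero-sum directions. With $\tilde\zeta_i=\zeta_{s,i}/(1+\lambda_{s,i}\zeta_{s,i})$, that multiple is

$$\frac{\partial^2J_\sigma}{\partial\lambda_{s,1}^2}-\frac{\partial^2J_\sigma}{\partial\lambda_{s,1}\partial\lambda_{s,2}}
=\mathbf E\big[\partial_sf(Z)\tilde\zeta_1^2+\partial_s^2f(Z)(\tilde\zeta_1^2-\tilde\zeta_1\tilde\zeta_2)\big].$$

The first two summands of $Z_s$ tend to zero, so this converges to

$$\mathbf E[\zeta^2]\,\partial_sF(z^*)+\operatorname{Var}(\zeta)\,\partial_s^2F(z^*)<0.$$

Fix $m$ large enough that the full Hessian is negative definite.

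By persistence, the maximum survives mixing $d^0$ with a little of the uniform distribution, and then taking any $\gamma<1$ close enough to one. As $\gamma\to1$, the values of $J_\sigma$ and $J$ at this maximum stay bounded. Always restarting implements the cycling policy, so $J^*\to\infty$. $\square$

We next ask how much noise a given horizon can tolerate. The starting point is that smoothing amounts to a reparameterization of the softmax.

**Lemma 2.** *For $\gamma<1$, there is a smooth map $T$, independent of the rewards, such that $\mathbf E\rho_{\theta+\xi}=\rho_{T(\theta)}$ and $-\sigma^2\le T(\theta)_{s,a}-\theta_{s,a}\le0$. In particular, $J_\sigma=J\circ T$.*

*Proof.* Under logits $x$, let $h_s$ be the probability of visiting $s$, and let $g_{s,a}>0$ be the probability of never returning to $s$ after taking $a$ there. Neither depends on the logits at $s$. Define

$$w_s=\frac{h_s}{\sum_be^{x_{s,b}}g_{s,b}},\qquad \ell_{s,a}=\frac{e^{x_{s,a}}g_{s,a}}{\sum_be^{x_{s,b}}g_{s,b}},\qquad k_{s,a}=\frac1{1+\eta\ell_{s,a}},$$

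where $\eta=e^{\sigma^2}-1$. Then $\rho_x(s,a)=e^{x_{s,a}}w_s$, and adding $\sigma^2$ to $x_{s,a}$ multiplies $w_s$ by $k_{s,a}\in[e^{-\sigma^2},1]$. Tilting the noise by $e^{\xi_{s,a}}$ shifts that coordinate by $\sigma^2$. Hence, with $x=\theta+\xi$,

$$\bar\rho(s,a):=\mathbf E\rho_x(s,a)=e^{\theta_{s,a}+\sigma^2/2}\,\mathbf E[w_sk_{s,a}].$$

Set

$$T(\theta)_{s,a}=\theta_{s,a}+\log\bar k_{s,a},\qquad \bar k_{s,a}=\frac{\mathbf E[w_sk_{s,a}]}{\mathbf Ew_s}.\tag{4}$$

The vector $\bar\rho$ satisfies the linear flow equations, so it is the occupancy measure of the policy proportional to $\bar\rho(s,\cdot)$ [Puterman, 1994, Section 6.9]. That policy is $\pi_{T(\theta)}$. $\square$

To differentiate $T$ in a direction $u$, we need to control

$$\Gamma_s=|\partial_u\log h_s|+\sum_b\ell_{s,b}\,|u_{s,b}+\partial_u\log g_{s,b}|.$$

Let $H=1/(1-\gamma)$ and $d(s)=\sum_a\rho_x(s,a)$.

**Lemma 3.** *For all $x$ and $u$, we have $\sum_sd(s)\Gamma_s^2\le169H\sum_{s,a}\rho_x(s,a)u_{s,a}^2$.*

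*Proof.* Write $U^2=\sum_{s,a}\rho_x(s,a)u_{s,a}^2$ and $\bar u_s=\sum_a\pi_x(a|s)u_{s,a}$. Expectations in this proof are over one episode. The score

$$Y_t=\sum_{i<t}(u_{S_i,A_i}-\bar u_{S_i}),$$

held constant after termination, is a martingale with $\mathbf EY_\infty^2\le U^2$. By Doob's inequality, $Y^*=\sup_t|Y_t|$ has $L^2$ norm at most $2U$.

Let $\nu_s$ be the number of visits to $s$. Given $\nu_s\ge1$, let $\tau$ and $\tau'$ be the first and last visit times. The action $A_{\tau'}$ has law $\ell_{s,\cdot}$, and the likelihood-ratio formula gives

$$\partial_u\log h_s=\mathbf E[Y_\tau\mid\nu_s\ge1],$$

$$u_{s,b}+\partial_u\log g_{s,b}=\bar u_s+\mathbf E[Y_\infty-Y_{\tau'}\mid\nu_s\ge1,A_{\tau'}=b].$$

Given $\nu_s\ge1$, the path before $\tau$ and the path from $\tau'$ onward are each independent of $\nu_s$. Therefore

$$d(s)\Gamma_s\le d(s)|\bar u_s|+3\,\mathbf E[\nu_sY^*].\tag{5}$$

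Let $P$ be the transition matrix under $\pi_x$, and let $\|\cdot\|_d$ be the norm of $L^2(d)$. Since $\gamma dP\le d$, Jensen's inequality gives $\|\gamma P\|_d\le\sqrt\gamma$. Thus $\|(I-\gamma P)^{-1}\|_d\le2H$, and

$$\mathbf E\Big(\sum_s\nu_s\Gamma_s\Big)^2\le2\langle\Gamma,(I-\gamma P)^{-1}\Gamma\rangle_d\le4H\|\Gamma\|_d^2.$$

Multiply (5) by $\Gamma_s$, sum over $s$, and apply Cauchy–Schwarz. This gives $\|\Gamma\|_d^2\le(1+12\sqrt H)\,U\|\Gamma\|_d$, so $\|\Gamma\|_d\le13\sqrt H\,U$. $\square$

**Theorem 2.** *If $\gamma<1$ and $\sigma\le(1-\gamma)^{1/4}/6$, then $J_\sigma$ has no spurious stationary point, for any finite state and action sets and any $d^0$.*

*Proof.* Differentiating (4) gives

$$\partial_u\log\bar k_{s,a}=\frac{\mathbf E\big[w_sk_{s,a}\big((1-\bar k_{s,a}/k_{s,a})\,\partial_u\log w_s+\partial_u\log k_{s,a}\big)\big]}{\mathbf E[w_sk_{s,a}]}.$$

We have $|1-\bar k_{s,a}/k_{s,a}|\le\eta$, $|\partial_u\log w_s|\le\Gamma_s$ and $|\partial_u\log k_{s,a}|\le\eta|\partial_u\ell_{s,a}|\le\eta\Gamma_s$. Adding $\sigma^2$ to $x_{s,a}$ reduces each $\ell_{s,b}$, and hence $\Gamma_s$, by a factor of at most $1+\eta$. Undoing the Gaussian shift of Lemma 2 therefore gives

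$$|\partial_u\log\bar k_{s,a}|\le2\eta(1+\eta)\,\frac{\mathbf E[\rho_x(s,a)\Gamma_s]}{\bar\rho(s,a)}.$$

By Jensen's inequality and Lemma 3,

$$\|(DT-I)u\|_{\bar\rho}\le26\,\eta(1+\eta)\sqrt H\,\|u\|_{\bar\rho}.$$

Since $\sigma^2\le1/(36\sqrt H)$, we have $\eta(1+\eta)\le1.06\,\sigma^2$, and the coefficient is below $0.8$. So $DT$ is invertible.

Now $\nabla J_\sigma(\theta)=0$ implies $\nabla J(T(\theta))=0$. By the policy gradient formula, every advantage of $\pi_{T(\theta)}$ vanishes. This policy is thus optimal, and $J_\sigma(\theta)=J(T(\theta))=J^*$. $\square$

Finally, the exponent $1/4$ cannot be improved.

**Theorem 3.** *There are absolute constants $\delta,\sigma_0>0$ such that, whenever $0<\sigma\le\sigma_0$ and $0<1-\gamma\le\delta^2\sigma^4$, some finite two-action MDP with discount $\gamma$ has a spurious stationary point of $J_\sigma$.*

*Proof.* Add a small fixed termination probability to every step of the MDP in Lemma 1. By persistence, a nondegenerate local maximum remains. We keep the notation $f,F,z^*$, and note that $f$ is now bounded. Fix a closed ball $\mathcal B$ about $z^*$ on whose boundary $F<F(z^*)$. Being analytic and nonconstant, $f$ is nonconstant on $\mathcal B$.

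Replace state $s$ by a path of $m=\lceil v_s/(2\sigma^2)\rceil$ states, entered at the left end, with actions *left* and *right*. Stepping off the left end executes action $0$ of $s$ with probability $\delta\sigma^2$, and otherwise leaves the agent in place. The right end does the same for action $1$. Only these executions carry rewards.

Let $x_i$ be the log-odds of moving right, and put $c_0=1$ and $c_i=e^{x_1+\dots+x_i}$. The walk on the path is that of an electrical network with edge conductances $c_1,\dots,c_{m-1}$ and exit conductances $\delta\sigma^2c_0$ and $\delta\sigma^2c_m$ [Doyle and Snell, 1984]. Without discounting,

$$\Pr(\text{action }1)=\Big(1+\frac1{c_m}+\delta\sigma^2\sum_{i=1}^{m-1}\frac1{c_i}\Big)^{-1},\qquad \mathbf E[\text{duration}]\le\frac{2}{\delta\sigma^2}\sum_{i=0}^mc_i.$$

Call a state *internal* if it is not the right end of its path, and let $z_s(\theta)$ be the sum of the log-odds on path $s$. Suppose that every internal log-odds is at most $2\sigma^2$ in absolute value, and that $z(\theta)\in\mathcal B$. Then $\mathbf Ec_i^{\pm1}\le C$, with or without noise, where $C$ is independent of $\delta$ and $\sigma$.

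It follows that the probability of action $1$ differs from $c_m/(1+c_m)$ by at most $C\delta$ in mean. Since $1-\gamma\le\delta^2\sigma^4$, the probability that discounting interrupts a passage also has mean at most $C\delta$. The expected number of passages is bounded under every policy. Coupling with the original MDP therefore gives

$$|J(\theta)-f(z(\theta))|\le C\delta,\qquad |J_\sigma(\theta)-F(z(\theta))|\le C(\delta+\sigma^2).\tag{6}$$

The term $\sigma^2$ accounts for rounding $m$.

Let $\theta^*$ have internal log-odds zero and $z(\theta^*)=z^*$. For each internal state $i$, let $t_i$ be its log-odds under $T(\theta^*)$, and define the reward

$$r_i=\mathbf 1_{(i,\text{right})}-e^{t_i}\mathbf 1_{(i,\text{left})}.$$

Consider the set

$$\mathcal K=\{\theta:\ z(\theta)\in\mathcal B,\ \ \langle r_i,\rho_{T(\theta)}\rangle=0\text{ for every internal }i\}.$$

Its constraints say that $T(\theta)$ and $T(\theta^*)$ have the same internal log-odds. By Lemma 2, $|t_i|\le\sigma^2$, and the internal log-odds of every $\theta\in\mathcal K$ are at most $2\sigma^2$ in absolute value. Hence $\mathcal K$ is compact and (6) holds on it.

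For small $\delta$ and $\sigma_0$, comparison with $\theta^*\in\mathcal K$ shows that a maximizer $\theta$ of $J_\sigma$ on $\mathcal K$ has $z(\theta)$ in the interior of $\mathcal B$. By the Lagrange multiplier rule, there are coefficients, not all zero, such that $\theta$ is a stationary point of the smoothed return for the reward

$$r'=\lambda_0r+\sum_i\lambda_ir_i.$$

It remains to show that this point is spurious. Otherwise the fully supported policy $\pi_{T(\theta)}$ is optimal for $r'$, so all its advantages vanish and all policies have the same return.

Fix the internal log-odds at $t_i$ and vary the others. The return for $r'$ is then $\lambda_0J$, and $J$ is nonconstant by (6) if $\delta$ is small. Thus $\lambda_0=0$ and the common return is zero. Moving only the $i$th internal log-odds away from $t_i$ now gives $\lambda_i=0$ for each $i$, a contradiction. $\square$

## References

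Agarwal, A., Kakade, S. M., Lee, J. D., and Mahajan, G. (2021). On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *Journal of Machine Learning Research*, 22(98).

Barma, M. and Dhar, D. (1983). Directed diffusion in a percolation network. *Journal of Physics C*, 16.

Bhandari, J. and Russo, D. (2024). Global optimality guarantees for policy gradient methods. *Operations Research*, 72(5).

Doyle, P. G. and Snell, J. L. (1984). *Random Walks and Electric Networks*. Mathematical Association of America.

Lifshitz, L. M. and Pizer, S. M. (1990). A multiresolution hierarchical approach to image segmentation based on intensity extrema. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 12(6).

Mei, J., Xiao, C., Szepesvári, C., and Schuurmans, D. (2020). On the global convergence rates of softmax policy gradient methods. In *International Conference on Machine Learning*.

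Montenegro, A., Mussi, M., Metelli, A. M., and Papini, M. (2024). Learning optimal deterministic policies with stochastic policy gradients. In *International Conference on Machine Learning*. arXiv:2405.02235.

Puterman, M. L. (1994). *Markov Decision Processes*. Wiley.

Salimans, T., Ho, J., Chen, X., Sidor, S., and Sutskever, I. (2017). Evolution strategies as a scalable alternative to reinforcement learning. arXiv:1703.03864.

Sehnke, F., Osendorfer, C., Rückstieß, T., Graves, A., Peters, J., and Schmidhuber, J. (2010). Parameter-exploring policy gradients. *Neural Networks*, 23(4).

Sinai, Ya. G. (1982). The limiting behavior of a one-dimensional random walk in a random medium. *Theory of Probability and Its Applications*, 27(2).

Xie, T., Bai, Y., and Thomas, P. S. Policy gradient has no spurious local optima. Manuscript.
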